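# Multi-Armed Bandits with Anonymous Temporally-Partitioned Rewards: Minimax Regret from the Spectrum of the Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential decision problems, rewards arrive late and only their total in each round is observed. With $K$ arms and delays of order $d$, published algorithms for this feedback pay an additive regret of order $Kd$. We determine the minimax regret, up to logarithmic factors, for every known delay distribution on $d$ rounds and every horizon $T$, provided that $K$ is at least a constant times $d\ln K$. The answer is given by a channel capacity built from the Fourier transform of the distribution. For Beta-Binomial delays we evaluate it under a much weaker condition on $K$. In particular, uniform delays have minimax regret $\tilde\Theta(\min\{T,\sqrt{KT}+Kd^{2/3}\})$ whenever $K\ge d^{1/3}$. Our lower bounds hold for Bernoulli rewards with independent delays. Our algorithm also allows each reward to be split over many rounds.

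## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly pulls one of $K$ arms and tries to earn as much as the best arm would. If rewards are delayed but labelled with the arm that produced them, the delay costs an additive term that does not grow with $K$ [Lancewicki et al., 2021]. Pike-Burke et al. [2018] asked how much more is lost when the agent sees only the sum of the rewards arriving in each round. They bounded the additive cost by roughly $K$ times the mean delay, and left lower bounds open.

As an example, consider an advertiser who rotates many advertisements and sees only total sales. Past campaigns may reveal how long customers take to buy, but not which advertisement caused a given sale. Existing algorithms show each advertisement for longer than a typical delay, so that most sales can be attributed. We ask how fast the rotation can be.

Our starting point is the $\beta$-spread property of van den Broek et al. [2023], who study labelled feedback. Their idea is to give the agent the distribution $B$ by which a reward is spread over time, and to express the regret through the shape of $B$, in particular through its *index of coincidence* $\sum_kB(k)^2$. By Parseval's identity, this index is the average of the power spectrum of $B$. We show that with anonymous feedback the regret depends on how the index is distributed over frequencies.

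#### Our Contributions

1. We define the *spread capacity* of $B$, and from it a regret rate $\Phi$.
2. We prove a lower bound of order $\Phi$, up to logarithms, in the model of Pike-Burke et al. It holds for every $B$ supported on $d$ rounds once $K\ge Cd\ln K$.
3. We give an algorithm, `TP-SE-W`, with regret $\tilde O(\Phi+d)$ for all $B$, $K$ and $T$.
4. For Beta-Binomial spreads with integer parameters, the smaller of which is $r$, we show that the additive cost is $\tilde\Theta(Kd^{2r/(2r+1)})$ whenever this quantity is at least $d$.

## 2 Background and Related Work

For labelled feedback with random delay $\tau$, Joulani et al. [2013] obtained an additive term $K\,\mathbb E[\tau]$. Lancewicki et al. [2021] reduced it to the median delay. Romano et al. [2022] introduced labelled rewards that are partitioned over several rounds, and van den Broek et al. [2023] allowed the partition to be non-uniform.

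Pike-Burke et al. [2018] introduced delayed, aggregated, anonymous feedback. Given $\mathbb E[\tau]$, they achieve regret $O(\sqrt{KT\ln K}+K\,\mathbb E[\tau]\ln T)$, and they remove the last logarithm for suitably bounded delays. Garg and Akash [2019] extended the model to partitioned rewards. Wang et al. [2021] removed the need for prior knowledge of the delay, and noted that no lower bound specific to the stochastic model was known. All three papers play each arm in long runs. Cesa-Bianchi et al. [2022] study the adversarial problem, where the cost is a factor $\sqrt d$.

Several of our tools come from other areas. The capacity formula is modelled on Gaussian channels with intersymbol interference [Hirt and Massey, 1988]. The algorithm combines successive elimination [Even-Dar et al., 2006] with a cyclic prefix [Peled and Ruiz, 1980] and a linear receiver for random signatures [Tse and Hanly, 1999]. Its analysis uses an optimality condition of the type in Kiefer and Wolfowitz [1960]. Hu [2026] applies spectral design to non-adaptive experiments with two treatments.

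The lower bound uses the integration by parts behind the inequality of Van Trees [1968], and a Bochner-type identity in the spirit of Boudou et al. [2006]. Han and Niles-Weed [2024] compare uniformly shuffled samples with independent ones, which is related to one step of our proof.

## 3 Problem Formulation

There are $K\ge2$ arms and $T$ rounds. The agent knows $T$ and a probability mass function $B$ on $\{0,\dots,d-1\}$, which we extend by zero to all integers.

**Definition 1 (Anonymous $B$-spread instance).** Pulling arm $a_t=i$ in round $t$ produces an independent draw $(X_{t,0},\dots,X_{t,d-1})$ from an unknown law attached to arm $i$. The entries are nonnegative, their sum is at most $1$, and $\mathbb E X_{t,k}=\mu_iB(k)$. At the end of round $s$, the agent observes only $\sum_{t\le s}X_{t,s-t}$.

This is a version of the $\beta$-spread property in which $B$ describes the means of the partial rewards rather than their maxima. The model of Pike-Burke et al. is the case $X_{t,k}=R_t\mathbb 1\{\tau_t=k\}$, with independent delays $\tau_t\sim B$. If the rewards $R_t$ are also Bernoulli, we call the instance *delayed Bernoulli*.

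**Definition 2 (Regret).** The regret of an algorithm is $\mathcal R_T=\mathbb E\sum_{t\le T}(\max_i\mu_i-\mu_{a_t})$. The minimax regret $\mathcal R_T^*$ is the infimum over algorithms of its supremum over anonymous $B$-spread instances.

Throughout, let
$$I=\sum_kB(k)^2,\qquad \Lambda=\lceil100\ln(KTd)\rceil .$$
We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$, and $|v|$ is the Euclidean norm of a vector.

### 3.1 Our Solution Approach: Spread Capacity

Let $N=2d$, $\Omega=\{2\pi l/N:0\le l<N\}$ and $\hat B(\omega)=\sum_kB(k)e^{\mathrm i\omega k}$. A *pattern* is a nonempty set $A\subseteq\mathbb Z_N$, to be thought of as a set of rounds given to one arm. Its spectrum is
$$S_A(\omega)=\frac1{|A|}\Big|\sum_{t\in A}e^{\mathrm i\omega t}\Big|^2 .$$
For a distribution $Q$ on patterns, put $S_Q=\sum_AQ(A)S_A$.

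**Definition 3 (Spread capacity).** For an integer $m\ge1$ and $\Delta\in(0,1]$, let
$$C_m(\Delta)=\max_Q\frac1N\sum_{\omega\in\Omega}\ln\big(1+\Delta^2|\hat B(\omega)|^2S_Q(\omega)\big),$$
where $Q$ ranges over distributions on patterns of size at most $m$. Define
$$m^*(\Delta)=\min_{m\ge1}\Big\{m+\frac1{C_m(\Delta)}\Big\},\qquad \Phi=\sup_{0<\Delta\le1}\Delta\min\{T,\,Km^*(\Delta)\}.$$

The quantity $m^*(\Delta)$ plays the role of the number of pulls per arm needed to resolve gaps of size $\Delta$.

On $\Omega$, the function $S_Q$ has average $1$ and is at most $N$, while $|\hat B|^2$ has average $I$ and is at most $1$. The singleton pattern, Jensen's inequality and the pattern $\mathbb Z_N$ give
$$\frac{I\Delta^2}2\le C_m(\Delta)\le\Delta^2,\qquad 1+\Delta^{-2}\le m^*(\Delta)\le4d+\Delta^{-2}.\tag{1}$$
Hence $\Phi\lesssim\min\{\sqrt{KT/I},\ \sqrt{KT}+Kd\}$. These two bounds correspond to changing arm in every round and to playing long runs. Section 6 shows that both can be polynomially too large.

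## 4 Lower Bound on Regret

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $B$ and $T$. If $K\ge Cd\ln K$, then every algorithm has*
$$\mathcal R_T\gtrsim\Phi/\Lambda^4$$
*on some delayed Bernoulli instance.*

#### Comparison with Earlier Lower Bounds

An agent with immediate feedback can simulate the delays. So the classical lower bound $\Omega(\min\{T,\sqrt{KT}\})$ for Bernoulli arms [Auer et al., 2002] applies here, but it does not depend on $B$. Theorem 1 supplies that dependence. Since it allows the agent to know $B$, it also applies to agents who know only the mean delay.

#### Proof Sketch for Theorem 1

We give all arms random means, so that they mask one another, and raise the mean of one arm. If the capacity is small, then for most arms this change can be offset by small changes to the other means, with little effect on the arrival rates.

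The main difficulty is that observations in different rounds are dependent. The likelihood is a sum over all matchings of arrivals to pulls, so it is not a function of the arrival rates alone. We show that the additional information is controlled by the index of coincidence, which by (1) is already covered by the capacity. Appendix A contains the proof.

## 5 Proposed Algorithm and Regret Upper Bound

### 5.1 Proposed Algorithm: `TP-SE-W`

The algorithm is successive elimination with a Wiener filter. Consider a phase with tolerance $\Delta$ and $K'$ active arms. Let $m$ attain $m^*(\Delta)$, and let $Q$ attain $C_m(\Delta)$.

Let $\mathbf B$ be the matrix of cyclic convolution with $B$ on $\mathbb Z_N$, and let $M$ be the circulant matrix with eigenvalues $|\hat B(\omega)|^2S_Q(\omega)$. Put
$$W=(\mathrm{Id}+\Delta^2M)^{-1},\qquad z=\operatorname{tr}(WM).$$
An *episode* lasts $6d$ rounds and has four parts.

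1. **Patterns.** For every $A$ and every shift $x\in\mathbb Z_N$, independently draw a Poisson number of copies of $A+x$, with mean $Q(A)/|A|$. Call the resulting patterns $A_p$. Give each an independent label $\ell_p$, uniform on the active arms.
2. **Test block.** In each of the rounds $t=0,\dots,3d-1$, consider the patterns that contain $t\bmod N$. If there are at most $\Lambda$, play the label of each with probability $1/\Lambda$. With the remaining probability, or if there are more than $\Lambda$, play a uniform active arm. Store the last $N$ observations, indexed modulo $N$, in a vector $O$.
3. **Control block.** Play independent uniform active arms for $3d$ rounds, and store $O'$ in the same way.
4. **Estimates.** With $g_p=\mathbf B1_{A_p}$, compute for every active arm $i$
$$\hat\delta_i=\frac{\Lambda K'}z\sum_p\Big(\mathbb 1\{\ell_p=i\}-\frac1{K'}\Big)\,g_p^\top W(O-O').\tag{2}$$

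> **Algorithm 1: `TP-SE-W`**
>
> **Input:** $K$, $T$, $B$. All arms start active, and $C_0\ge1$ is a large absolute constant.
>
> For $\Delta=1,\frac12,\frac14,\dots$, until round $T$:
> 1. Run $\Lambda$ groups of $\lceil C_0\Lambda^3K'm^*(\Delta)/d\rceil$ episodes each.
> 2. Let $\tilde\delta_i$ be the median of the $\Lambda$ group averages of $\hat\delta_i$.
> 3. Deactivate every arm with $\tilde\delta_i<\max_j\tilde\delta_j-\Delta/4$.

### 5.2 Regret Upper Bound of `TP-SE-W`

**Theorem 2.** *For all $B$, $K$ and $T$, and on every anonymous $B$-spread instance, `TP-SE-W` has*
$$\mathcal R_T\lesssim\Lambda^5\Phi+\Lambda d .$$

Regret is at most $T$, and $\Phi\ge\min\{T,K\}$. So the second term can be dropped when $K\ge d$, which gives our main result.

**Corollary.** *If $K\ge Cd\ln K$, then $\mathcal R_T^*=\tilde\Theta(\Phi)$ for every $B$ and $T$. The same holds when instances are restricted to the model of Pike-Burke et al.*

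#### Comparison with the Upper Bound of Pike-Burke et al. [2018]

For uniform delays, Section 6 shows that Theorem 2 replaces their additive term $Kd$ by $Kd^{2/3}+d$. Our algorithm needs the whole of $B$, whereas theirs needs only its mean. Our logarithmic factors are also larger.

#### Proof Sketch of Theorem 2

The first $d$ rounds of a block make the mean observation an exact cyclic convolution. Active arms differ by at most $\Delta$, so the other arms act as noise with covariance at most of order $\Delta^2M$. The filter $W$ discounts the frequencies where this noise is strong. As a result, $\tilde O(K'm^*(\Delta)+d)$ rounds suffice to halve the tolerance. Appendix B contains the proof.

## 6 Results for Beta-Binomial Spreads

The experiments of van den Broek et al. use Beta-Binomial spreads with integer parameters $\alpha,\beta\ge1$:
$$B(k)\propto\binom{k+\alpha-1}{\alpha-1}\binom{d-k+\beta-2}{\beta-1},\qquad0\le k<d .$$

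**Theorem 3.** *Let $r=\min\{\alpha,\beta\}$. For all $T$ and all $K\ge\max\{2,d^{1/(2r+1)}\}$,*
$$\mathcal R_T^*=\tilde\Theta\Big(\min\big\{T,\ \sqrt{KT}+Kd^{2r/(2r+1)}\big\}\Big).$$
*The constants and the powers of $\Lambda$ depend only on $\alpha$ and $\beta$. The lower bound holds for delayed Bernoulli instances.*

The proof is in Appendix C. For smaller $K$, the additive term in our upper bound is $\tilde O(d)$, the same order as the guarantee for labelled feedback.

| Parameters $(\alpha,\beta)$ | Additive cost |
|---|---|
| $(1,1)$, $(1,100)$, $(1,16)$, $(16,1)$ | $Kd^{2/3}$ |
| $(2,8)$, $(2,4)$, $(4,2)$, $(8,2)$ | $Kd^{4/5}$ |
| $(5,5)$ | $Kd^{10/11}$ |

*Table 1: Theorem 3 for the uniform spread and the eight spreads of van den Broek et al.*

All these spreads have mean of order $d$ and index of coincidence of order $1/d$. Those two numbers therefore do not determine the regret. In this family, it is determined by the sharper of the two edges of $B$.

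The exponent $2/3$ has an informal explanation. A run of $m$ pulls of a better arm raises the arrival rate by about $m/d$. This change must be detected within about $m$ rounds, before the next unknown arm moves the rate again. The noise over that period is $m^{-1/2}$, and the two quantities agree at $m=d^{2/3}$.

## 7 Concluding Remarks and Future Work

With many arms, the minimax regret under anonymous feedback is determined by the spread capacity of the delay distribution. For the spreads in Table 1, the resulting cost is linear in the number of arms and sublinear in the delay.

Three questions remain open.

1. For general $B$, we have not determined the regret when $K<Cd\ln K$. The first $d$ rounds contain fewer arrivals and less noise, and they may then matter.
2. We do not know which of these rates can be attained when $B$ is unknown.
3. Computing $C_m$ involves exponentially many patterns. Intervals attain the rates of Theorem 3, but we have no efficient method for general $B$.

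## A Proof of Theorem 1

### A.1 Preliminaries

**Fact 1 (Azuma–Hoeffding).** If martingale differences satisfy $|M_t|\le c_t$ for constants $c_t$, then $|\sum_tM_t|^2\le2\Lambda\sum_tc_t^2$ with probability at least $1-2e^{-\Lambda}$.

**Fact 2 [Tropp, 2011, Corollary 1.3].** Let $M_t$ be $d_1\times d_2$ matrix martingale differences with $\|M_t\|\le R$. Suppose that $\sum_t\mathbb E_{t-1}M_tM_t^\top$ and $\sum_t\mathbb E_{t-1}M_t^\top M_t$ have operator norm at most $\nu$ almost surely. Then
$$\mathbb P\Big(\Big\|\sum_tM_t\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\nu+Rx/3}\Big).$$

**Fact 3.** If $Y$ is a sum of independent Bernoulli variables with $\mathbb EY\le1$, then $\mathbb Ee^{c(Y-\mathbb EY)}\le\exp(e^c-1-c)\le e^{c^2}$ for $|c|\le1$.

We first prove a proposition that also serves for Theorem 3. Put
$$u=\sqrt{2\ln(8K)},\qquad\varepsilon=(30u)^{-2},\qquad q_s=\sum_{k<s}B(k),$$
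and note that $\varepsilon\gtrsim1/\Lambda$. Fix $\Delta\in(0,1]$, a horizon $1\le n\le T$, and a round $d_0$ with $q_{d_0}>0$.

Below, $s$ ranges over $d_0,\dots,n$ and $t$ over $1,\dots,n$. Let $b_{st}=B(s-t)/q_s$, so that $\sum_tb_{st}=1$. Suppose that $L\ge1$ and $\rho_1\ge\rho_2\ge\dots>0$ satisfy
$$\sum_sb_{st}\le L,\qquad\sum_sb_{st}^2\le\rho_t,\qquad\sum_tb_{st}^2\le\rho_s.\tag{3}$$

Fix $0<V\le2/\Delta^2$. Given a schedule $a_1,\dots,a_n$, the *load* of arm $i$ is $\sum_{t:a_t=i}\rho_t$. An arm is *light* if it is not pulled before round $d_0$, is pulled at most $n/2$ times, and has load at most $V$.

Let $\Gamma$ be the matrix with one column for each light arm and entries $\Gamma_{si}=\sum_tb_{st}\mathbb 1\{a_t=i\}$. For a light arm $i$, define
$$\lambda_i=\min_v\big\{|v-e_i|^2+\Delta^2|\Gamma v|^2\big\},$$
where $v$ is supported on the light arms. The minimizer is $v=(\mathrm{Id}+\Delta^2\Gamma^\top\Gamma)^{-1}e_i$. It has $|v|\le1$, and $\lambda_i=1-v_i$. Since $x/(1+x)\le\ln(1+x)$,
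$$\sum_i\lambda_i\le\ln\det(\mathrm{Id}+\Delta^2\Gamma\Gamma^\top).\tag{4}$$

**Proposition.** *Suppose that, for every schedule, at most $2\varepsilon K$ arms are not light and $\sum_{i\text{ light}}\lambda_i\le2\varepsilon^2K$. Then every algorithm has $\mathcal R_T\gtrsim\Delta n/(L\Lambda^2)$ on some delayed Bernoulli instance.*

Steps 1 to 4 prove the proposition.

### Step 1: The instances and their likelihood

Fix a smooth function $g:\mathbb R\to[-\frac12,\frac12]$ that has bounded derivatives and is the identity on $[-\frac14,\frac14]$. For $\theta\in\mathbb R^K$, write $\vartheta_t=g(\theta_{a_t})$.

Pull $t$ independently draws a uniform sign $\xi_t$, a delay $\tau_t\sim B$, and a *mark* in $\{-1,1\}$ with mean $\vartheta_t$. The pull is *live* if $\xi_t=-1$. Its reward is $1$ if it is live and has mark $1$, and is $0$ otherwise. This is a delayed Bernoulli instance with $\mu_i=(1+g(\theta_i))/4$.

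List the arrival times $t+\tau_t$ of the live pulls $t\le n$ as $s_1\le s_2\le\cdots$, breaking ties uniformly at random. Let $t_j$ be the pull behind arrival $j$. Let $y_j$ be its mark if $s_j\le n$, and put $y_j=0$ otherwise.

Let $\mathcal D$ consist of all pairs $(s_j,y_j)$ and the random seed of the algorithm. Then $\mathcal D$ determines the first $n$ observations, and hence the schedule. Multiplying the probabilities of the draws at each pull, the joint probability of $\mathcal D$ and of distinct $(t_j)_j$ is
$$\prod_jB(s_j-t_j)(1+y_j\vartheta_{t_j})\tag{5}$$
times a factor that depends only on $\mathcal D$. The likelihood $\mathcal L(\theta)$ is the sum of (5) over all distinct $(t_j)_j$. We write $\langle\cdot\rangle$ for expectation over $(t_j)_j$ given $\mathcal D$ and $\theta$.

Call a $\mathcal D$-measurable vector $v$ *admissible* if it is supported on the light arms, $|v|\le1$ and $\Delta|\Gamma v|\le1$. Then $w_t=v_{a_t}$ satisfies
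$$|w_t|\le1,\qquad w_t=0\ \text{ for }t<d_0,\qquad\sum_t\rho_tw_t^2\le V.\tag{6}$$
Let $H=-\partial_v^2\ln\mathcal L(\theta)$, where the derivative is taken with $\mathcal D$ fixed. In Steps 2 and 3 we show that
$$\mathbb E_\theta H\lesssim L^2\Lambda^4/\Delta^2\qquad\text{for admissible }v\text{ and }\theta\in(-\tfrac14,\tfrac14)^K.\tag{7}$$

### Step 2: An inequality for the curvature

Let $\psi_{jt}=y_jw_t/(1+y_j\vartheta_t)$ and $\psi_j=\psi_{jt_j}$. Differentiating (5) gives
$$H=\sum_j\langle\psi_j^2\rangle-\operatorname{Var}\Big(\sum_j\psi_j\Big),\tag{8}$$
where the variance is under $\langle\cdot\rangle$. We have $\psi_j=0$ unless $d_0\le s_j\le n$. From now on, sums over $j$ are restricted to these arrivals.

Define
$$\eta_s=\sum_tb_{st}\vartheta_t,\qquad P_{jt}=\frac{2b_{s_jt}(1+y_j\vartheta_t)}{1+y_j\eta_{s_j}}\le4b_{s_jt}.$$
Let $N_*$ be the largest number of live arrivals in a round $s\le n$, or $1$ if there are none. Put $\kappa=4LN_*$. By (3),
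$$\sum_tP_{jt}=2,\qquad\sum_jP_{jt}\le\kappa,\qquad\sum_tP_{jt}^2\le16\rho_{s_j}.\tag{9}$$

Let $F$ be the set of pulls that are not live, and put
$$D_{jt}=P_{jt}(\psi_j-\psi_{jt}),\qquad Z_j=\sum_{t\in F}D_{jt},\qquad R_j=\psi_j-Z_j .$$
Condition on the pulls behind all arrivals other than $j$. This fixes the set $F\cup\{t_j\}$, and $t_j$ is distributed on it in proportion to $P_{jt}$. The conditional mean of $Z_j$ is therefore proportional to $\sum_{a,t}P_{ja}P_{jt}(\psi_{ja}-\psi_{jt})=0$, where $a$ and $t$ range over that set. Hence $\langle Z_j\rangle=0$, and $\langle Z_j\psi_k\rangle=0$ for $k\ne j$.

We next claim that, for $j\ne k$,
$$\langle Z_jZ_k\rangle=\Big\langle\sum_{t\in F}D_{jt}D_{kt}\Big\rangle.\tag{10}$$
Condition on the pulls behind all other arrivals, which fixes $F\cup\{t_j,t_k\}$. Up to normalization, the left side becomes
$$\sum_{a\ne c}\ \sum_{a',c'\notin\{a,c\}}P_{ja}P_{ja'}P_{kc}P_{kc'}(\psi_{ja}-\psi_{ja'})(\psi_{kc}-\psi_{kc'}),$$
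with all indices in that set. If $a'\ne c'$, the four indices are distinct and exchanging $a$ with $a'$ reverses the sign. These terms cancel. The terms with $a'=c'$ give (10).

It follows that, for all coefficients $c_j$ that depend only on $\mathcal D$ and $\theta$,
$$\sum_{j\ne k}c_jc_k\langle Z_jZ_k\rangle\le\sum_t\Big\langle\Big(\sum_jc_jD_{jt}\Big)^2\Big\rangle.\tag{11}$$

Let $\Psi=\sum_j\psi_j$ and $Z=\sum_jZ_j$. Since $\langle Z\rangle=0$, we have $\operatorname{Var}\Psi\ge2\langle\Psi Z\rangle-\langle Z^2\rangle$. Substituting in (8) and using (11),
$$H\le\sum_j\langle R_j^2\rangle+\sum_t\Big\langle\Big(\sum_jD_{jt}\Big)^2\Big\rangle.\tag{12}$$

We split the inner sum as
$$\sum_jD_{jt}=\sum_jP_{jt}R_j+\sum_jP_{jt}Z_j-w_t\zeta_t,\qquad\zeta_t=\sum_j\frac{2b_{s_jt}\,y_j}{1+y_j\eta_{s_j}}.$$
For the first part, Cauchy–Schwarz and (9) give $\sum_t(\sum_jP_{jt}R_j)^2\le2\kappa\sum_jR_j^2$.

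For the second part, let $U_j=\sum_tP_{jt}(\psi_j-\psi_{jt})^2$. Cauchy–Schwarz gives $Z_j^2\le2U_j$ and $\sum_t(\sum_jc_jD_{jt})^2\le\kappa\sum_jc_j^2U_j$. By (11),
$$\Big\langle\Big(\sum_jc_jZ_j\Big)^2\Big\rangle\le(2+\kappa)\sum_jc_j^2\langle U_j\rangle .$$
Take $c_j=P_{jt}$ and sum over $t$. By (9), the result is $\lesssim\kappa\sum_j\rho_{s_j}\langle U_j\rangle$. Now $|\psi_{jt}|\le2|w_t|$, the $t_j$ are distinct, and $\rho_{s_j}\le\rho_t$ whenever $P_{jt}>0$. So (6) gives
$$\sum_j\rho_{s_j}U_j\lesssim\sum_j\rho_{t_j}w_{t_j}^2+\sum_{j,t}P_{jt}\rho_tw_t^2\lesssim\kappa V .$$

Inserting these bounds in (12) and averaging over $\mathcal D$, we obtain
$$\mathbb E_\theta H\lesssim\mathbb E_\theta\Big[\kappa\sum_jR_j^2+\kappa^2V+\sum_tw_t^2\zeta_t^2\Big].\tag{13}$$

### Step 3: Concentration

Let $\mathcal F_t$ be generated by the seed and all draws at pulls $1,\dots,t$. Then $a_t$ and $\vartheta_t$ are $\mathcal F_{t-1}$-measurable. By a union bound, the estimates below hold simultaneously outside an event of probability $\lesssim(n+K)e^{-\Lambda}$.

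**Arrival counts.** The number of live arrivals in a round is a sum of independent Bernoulli variables with mean at most $1/2$. Fact 3 gives $N_*\lesssim\Lambda$, so $\kappa\lesssim L\Lambda$.

**The terms $R_j$.** Since $2\cdot\mathbb 1\{t\in F\}=1+\xi_t$, we have, with $(s,y)=(s_j,y_j)$,
$$(1+y\eta_s)R_j=-\psi_j\sum_t\xi_tb_{st}(1+y\vartheta_t)+y(\Gamma v)_s+y\sum_t\xi_tb_{st}w_t .$$
By Fact 1, the square of the first sum is $\lesssim\Lambda\rho_s$ for all $s$ and both signs $y$.

The last sum needs a uniform bound, because $v$ depends on the data. Let $\Xi=\sum_t\xi_t\,b_{\cdot t}\,e_{a_t}^\top$, where term $t$ is included only if the load of $a_t$ up to and including round $t$ is at most $V$. This condition is $\mathcal F_{t-1}$-measurable. Since $v$ is supported on light arms, the last sum equals $(\Xi v)_s$.

Each included term has norm at most $\sqrt V$. One variance matrix in Fact 2 is at most $bb^\top$, which has norm at most $L$ because $b$ has row sums $1$ and column sums at most $L$. The other is diagonal, with entries at most $V$. Hence $\|\Xi\|^2\lesssim\Lambda^2(L+V)$, and
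$$\sum_jR_j^2\lesssim\Lambda\sum_j\rho_{t_j}w_{t_j}^2+N_*\big(|\Gamma v|^2+\|\Xi\|^2\big)\lesssim L\Lambda^3/\Delta^2 .$$

**The terms $\zeta_t$.** Let $N_{s,y}$ count the live arrivals in round $s$ with mark $y$. Then
$$\zeta_t=\sum_{y=\pm1}\sum_s\frac{2y\,b_{st}}{1+y\eta_s}\Big(N_{s,y}-\frac{q_s(1+y\eta_s)}4\Big),\tag{14}$$
because the subtracted terms cancel in the sum over $y$.

Let $\mathcal G_s$ be generated by the seed and by the pull, time and mark of every live arrival before round $s$. It determines $a_1,\dots,a_s$ and $\eta_s$. Let $J_{st'}$ be the indicator that pull $t'\le s$ has produced no live arrival before round $s$. It is independent of $\mathcal F_{t'-1}$, with mean $\pi_{st'}=1-q_{s-t'}/2\ge1/2$.

The probability of an outcome is a product over pulls. So, given $\mathcal G_s$, the pulls with $J_{st'}=1$ are independent. Thus $N_{s,y}$ is conditionally a sum of independent Bernoulli variables, with mean
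$$\bar N_{s,y}=\frac{q_s}4\sum_{t'\le s}b_{st'}(1+y\vartheta_{t'})\frac{J_{st'}}{\pi_{st'}}\le1 .$$
Fact 1, in the filtration $(\mathcal F_{t'})$, gives
$$\big|\bar N_{s,y}-q_s(1+y\eta_s)/4\big|\lesssim q_s\sqrt{\Lambda\rho_s}.$$
Since $\sum_sb_{st}q_s\le1$ and only $s\ge t$ contribute, these differences add $O(\sqrt{\Lambda\rho_t})$ to (14).

It remains to treat $N_{s,y}-\bar N_{s,y}$. The coefficients $c_s=b_{st}/(2\sqrt{\rho_t}\,(1+y\eta_s))$ are $\mathcal G_s$-measurable and satisfy $\sum_sc_s^2\le1$. Applying Fact 3 successively gives
$$\mathbb E_\theta\exp\Big(\pm\sum_sc_s(N_{s,y}-\bar N_{s,y})\Big)\le e .$$
By Markov's inequality, this part adds $O(\Lambda\sqrt{\rho_t})$ to (14). Hence $\zeta_t^2\lesssim\Lambda^2\rho_t$, and $\sum_tw_t^2\zeta_t^2\lesssim\Lambda^2V$.

When all these estimates hold, the bracket in (13) is $\lesssim L^2\Lambda^4/\Delta^2$. It is always $\lesssim L^2n^3/\Delta^2$, because $N_*\le n$, $|R_j|\lesssim1$ and $|\zeta_t|\lesssim n$. Since $n^3(n+K)e^{-\Lambda}\lesssim1$, this proves (7).

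### Step 4: Planting the best arm

Let
$$\sigma=\frac{\sqrt\varepsilon\,\Delta}{C_1L\Lambda^2},\qquad h=3u\sigma=\frac{\Delta}{10C_1L\Lambda^2},$$
where $C_1\ge1$ is an absolute constant chosen below. Let $E_i$ be the event that arm $i$ is light and $\lambda_i\le\varepsilon$. By hypothesis, at most $4\varepsilon K$ of these events fail. So under the prior $\theta\sim\mathcal N(0,\sigma^2\mathrm{Id})$, some arm $i$ has $\mathbb P(E_i)\ge1-4\varepsilon$. Fix this arm.

Write $\mathbb P_x$ for the law under the prior $\mathcal N(xe_i,\sigma^2\mathrm{Id})$, and put $\varphi(x)=\mathbb P_x(E_i)$. Differentiating the prior gives
$$\varphi'(x)=\sigma^{-2}\,\mathbb E_x\big[\mathbb 1_{E_i}(\theta_i-x)\big],\qquad\varphi''(x)=\sigma^{-4}\,\mathbb E_x\big[\mathbb 1_{E_i}\big((\theta_i-x)^2-\sigma^2\big)\big].$$
Cauchy–Schwarz on the complement of $E_i$ gives $|\varphi'(0)|\le2\sqrt\varepsilon/\sigma$.

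Let $v$ be the minimizer defining $\lambda_i$ on $E_i$, and let $v=0$ elsewhere. Then $v$ is admissible, and $H=0$ outside $E_i$.

For any $\theta$, the curvature $H$ equals $-\langle\sum_j\partial_v^2\ln(1+y_j\vartheta_{t_j})\rangle$ minus a variance, so $H\lesssim n$. For $0\le x\le h$, the prior gives probability at most $2Ke^{-\Lambda}$ to the complement of $(-\frac14,\frac14)^K$, whatever the value of $C_1\ge1$. By (7), we can therefore choose $C_1$ so that $\mathbb E_xH\le\varepsilon/\sigma^2$ for all such $x$.

Let $p$ be the posterior density of $\theta$ given $\mathcal D$, and let $G=\partial_v\ln p$. This density is a Gaussian times a smooth function that is bounded away from zero and has bounded derivatives. Integration by parts gives
$$\mathbb E_x[(\theta_i-x)G\mid\mathcal D]=-v_i,\qquad\mathbb E_x[G^2\mid\mathcal D]=|v|^2/\sigma^2+\mathbb E_x[H\mid\mathcal D].$$
Expanding $\mathbb E_x[(\theta_i-x+\sigma^2G)^2\mid\mathcal D]\ge0$ yields
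$$\mathbb E_x[(\theta_i-x)^2\mid\mathcal D]-\sigma^2\ge-\sigma^2|v-e_i|^2-\sigma^4\,\mathbb E_x[H\mid\mathcal D].$$
On $E_i$ we have $|v-e_i|^2\le\varepsilon$. Hence $\varphi''\ge-2\varepsilon/\sigma^2$ on $[0,h]$, and
$$\varphi(h)\ge1-4\varepsilon-6u\sqrt\varepsilon-9u^2\varepsilon\ge3/4 .$$

Under $\mathbb P_h$, all coordinates of $\theta$ are within $u\sigma$ of their means with probability at least $1-2Ke^{-u^2/2}=3/4$. In that case arm $i$ beats every other arm by at least $u\sigma/4$. With probability at least $1/2$ this happens together with $E_i$, on which arm $i$ is pulled at most $n/2$ times in the first $n$ rounds.

The regret averaged over the prior is therefore at least $u\sigma n/16\gtrsim\Delta n/(L\Lambda^2)$. This proves the proposition. ∎

### Final Step

Choose $C$ so large that $K\ge Cd\ln K$ implies $d\le\varepsilon K$ and $\varepsilon^2K\ge1$. Fix $\Delta$ and put $m=\lfloor m^*(\Delta)/2\rfloor$. By (1) and the definition of $m^*$, we have $m\ge m^*(\Delta)/4$ and $C_m(\Delta)\le1/m$.

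We apply the proposition with
$$d_0=d,\qquad L=1,\qquad\rho_t=I,\qquad V=Im,\qquad n=\min\{T,\lfloor\varepsilon^2Km\rfloor\}.$$
Condition (3) holds because $q_s=1$ for $s\ge d$, and (1) gives $V\le2/\Delta^2$. A light arm is pulled at most $m$ times. At most $(d-1)+1+n/m\le2\varepsilon K$ arms are not light.

Split the rows $d,\dots,n$ of $\Gamma$ into $\lfloor n/d\rfloor$ blocks of at most $d$ consecutive rows. By Fischer's inequality, the determinant in (4) is at most the product of the determinants of the corresponding diagonal blocks.

One block involves at most $2d-1$ consecutive pulls. Let $A_i\subseteq\mathbb Z_N$ consist of the residues of those pulls that belong to the light arm $i$. These sets are disjoint and have size at most $m$. The diagonal block is a principal submatrix of
$$\mathrm{Id}+\Delta^2\sum_i(\mathbf B1_{A_i})(\mathbf B1_{A_i})^\top .$$
This matrix dominates the identity, so its determinant is at least that of the block. By Hadamard's inequality in the Fourier basis, its log-determinant is at most
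$$\sum_{\omega\in\Omega}\ln\Big(1+\Delta^2|\hat B(\omega)|^2\sum_{i:A_i\ne\emptyset}\frac{|A_i|}NS_{A_i}(\omega)\Big)\le NC_m(\Delta)\le\frac{2d}m .$$
Here we used that the weights $|A_i|/N$ sum to at most $1$.

Thus $\sum_i\lambda_i\le2n/m\le2\varepsilon^2K$. The proposition gives $\mathcal R_T\gtrsim\Delta\min\{T,Km^*(\Delta)\}/\Lambda^4$. Choosing $\Delta$ to attain at least half of $\Phi$ completes the proof. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

Fix a phase and condition on the history before it. Suppose that all active arms are within $\Delta$ of the best arm. Let $\bar\mu$ be their average mean and put $\delta_i=\mu_i-\bar\mu$, so that $|\delta_i|\le\Delta$.

For $0\le x\le N$ we have
$$\ln(1+x)\le\big(1+\ln(1+x)\big)\frac x{1+x}\le\frac{\Lambda x}{1+x}.$$
Applying this to the eigenvalues of $\Delta^2M$ gives
$$\Delta^2z\ge NC_m(\Delta)/\Lambda.\tag{15}$$

Write $W(\omega)$ for the eigenvalues of $W$. Since $Q$ is a maximizer, the derivative of its objective towards any pattern $A$ of size at most $m$ is nonpositive. This says that $\sum_\omega W|\hat B|^2S_A\le\sum_\omega W|\hat B|^2S_Q=z$. Therefore
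$$g_p^\top Wg_p=\frac{|A_p|}N\sum_\omega W|\hat B|^2S_{A_p}\le\frac{mz}N.\tag{16}$$

The labelled patterns form a Poisson process. Summing over shifts gives $\mathbb E\sum_pg_pg_p^\top=M$. The moment formulas for Poisson variables give
$$\operatorname{Var}\sum_pf(p)=\mathbb E\sum_pf(p)^2,\qquad\mathbb E\sum_{p\ne p'}(g_p^\top Wg_{p'})^2=\operatorname{tr}(WMWM)\le\frac z{\Delta^2}.\tag{17}$$
The number of patterns containing a given residue is Poisson with mean $1$. We say that an *overflow* occurs if it exceeds $\Lambda$. This has probability at most $e^{2-\Lambda}$ per residue.

### Deriving the upper bound

**Observations.** The stored observations of a block depend only on pulls within that block, so the episodes of a phase are independent. Given the labelled patterns, the pulls of an episode are also independent.

Let $c$ be a vector indexed by the stored rounds of a block, extended by zero. Since $\sum_kX_{t,k}\le1$, the conditional variance satisfies
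$$\operatorname{Var}(c^\top O)\le\sum_t\mathbb E\Big(\sum_kc_{t+k}X_{t,k}\Big)^2\le\sum_{t,k}c_{t+k}^2B(k)\le|c|^2 .$$
The same holds for $O'$. Let $\nu$ be $O-O'$ minus its conditional mean. Then $\nu$ has conditional covariance at most $2\,\mathrm{Id}$.

Without overflow, the arm played in round $t$ of the test block has expected mean reward $\bar\mu+\Lambda^{-1}\sum_p\delta_{\ell_p}1_{A_p}(t\bmod N)$. Hence
$$O-O'=\Lambda^{-1}\sum_p\delta_{\ell_p}g_p+\nu.\tag{18}$$

**One episode.** Let $\hat\delta_i^\circ$ be the result of substituting the right side of (18) into (2), whether or not an overflow occurs. With $\chi_p=\mathbb 1\{\ell_p=i\}-1/K'$,
$$\frac z{K'}\hat\delta_i^\circ=\sum_p\chi_p\delta_{\ell_p}\,g_p^\top Wg_p+\sum_{p\ne p'}\chi_p\delta_{\ell_{p'}}\,g_p^\top Wg_{p'}+\Lambda\sum_p\chi_p\,g_p^\top W\nu .$$
The variables $\chi_p$ and $\delta_{\ell_p}$ are centred, with $\mathbb E\chi_p^2\le1/K'$ and $\mathbb E\chi_p\delta_{\ell_p}=\delta_i/K'$. We treat the three sums in turn.

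- The first has mean $z\delta_i/K'$. By (16) and (17), its variance is at most $\Delta^2mz^2/(K'N)$.
- The second has mean zero. Given the unlabelled patterns, two of its terms are uncorrelated unless they involve the same unordered pair. By (17), its variance is at most $2z/K'$.
- The third has mean zero, and variance at most $2\Lambda^2\operatorname{tr}(W^2M)/K'\le2\Lambda^2z/K'$.

Thus $\mathbb E\hat\delta_i^\circ=\delta_i$, and by (15),
$$\operatorname{Var}\hat\delta_i^\circ\lesssim\frac{K'\Delta^2}N\Big(m+\frac{\Lambda^3}{C_m(\Delta)}\Big)\le\frac{\Lambda^3K'\Delta^2m^*(\Delta)}N .$$

**Elimination.** For large $C_0$, Chebyshev's inequality puts each group average of $\hat\delta_i^\circ$ within $\Delta/8$ of $\delta_i$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $\Delta/8$ with probability at least $1-e^{-\Lambda/8}$. If this holds for all active arms and there is no overflow, the best arm stays active and every survivor has gap at most $\Delta/2$.

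A phase lasts at least $\Delta^{-2}$ rounds, so at most $\Lambda$ phases begin. Failures in completed phases contribute at most $T(K\Lambda e^{-\Lambda/8}+Te^{2-\Lambda})\lesssim1$ to the regret. Otherwise, the phase with tolerance $\Delta$ contributes at most a constant times
$$\Delta\min\{T,\ \Lambda^4Km^*(\Delta)+\Lambda d\}\le\Lambda^4\Phi+\Delta\Lambda d .$$
Summing over phases proves the theorem. ∎

## C Proof of Theorem 3

In this appendix, constants may depend on $\alpha$ and $\beta$. Put $\gamma=1/(2r+1)$ and $\bar s=\min\{s,d\}$. Let $\nabla f(k)=f(k)-f(k-1)$.

### C.1 Preliminaries

For integers $-(\alpha-1)\le k\le d+\beta-2$, the mass $B(k)$ equals the polynomial
$$P(k)=c_d\prod_{l=1}^{\alpha-1}(k+l)\prod_{l=0}^{\beta-2}(d-k+l),\qquad c_d\asymp d^{1-\alpha-\beta}.$$
In particular,
$$B(0)\asymp d^{-\alpha},\qquad B(d-1)\asymp d^{-\beta},\qquad q_s\asymp(\bar s/d)^\alpha,\qquad B(k)\lesssim q_s/\bar s\ \text{ for }k<s.\tag{19}$$
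Since $r\le\alpha,\beta$, we also have
$$\nabla^rB(k)=\begin{cases}B(0),&k=0,\\ \nabla^rP(k),&1\le k\le d+r-2,\\(-1)^rB(d-1),&k=d+r-1,\\0,&\text{otherwise.}\end{cases}\tag{20}$$
In the middle range, Leibniz's rule gives $|\nabla^rP(k)|\lesssim\bar s^{\alpha-1-r}d^{-\alpha}$ for $k<s$. Hence
$$\sum_{k<s}|\nabla^rB(k)|\lesssim q_s/\bar s^{\,r}.\tag{21}$$

### Deriving the upper bound

On the middle range of (20), the polynomial $\nabla^rP$ has size $O(d^{-r-1})$. Its degree is bounded, so its total variation is of the same order. Summation by parts gives, for $0<\omega\le\pi$,
$$(1-e^{\mathrm i\omega})^r\hat B(\omega)=B(0)+(-1)^rB(d-1)e^{\mathrm i\omega(d+r-1)}+O\big(d^{-r-1}/\omega\big).$$
Take $\omega=\pi l/d\le1/r$ with $l+r$ even. The real part of the two main terms is then $B(0)+B(d-1)\cos((r-1)\omega)\gtrsim d^{-r}$. So $|\hat B(\omega)|\gtrsim(d\omega)^{-r}$ at these frequencies, once $d\omega$ exceeds a constant.

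Put $x=(d\Delta^2)^\gamma$. If $x$ is at most a large constant, then (1) gives $m^*(\Delta)\lesssim\Delta^{-2}$. Hence $\Delta\min\{T,Km^*(\Delta)\}\lesssim\sqrt{KT}$.

Otherwise, let $A$ be an interval of length $m=\lceil d/x\rceil\le2d/x$. The band $[1/(2rm),1/(rm)]$ contains $\gtrsim x$ of the frequencies above. At each of them $S_A\gtrsim m$, so
$$\Delta^2|\hat B|^2S_A\gtrsim\Delta^2x^{-2r}\,d/x=1 .$$
Thus $C_m(\Delta)\gtrsim x/d$, and $\Delta m^*(\Delta)\lesssim\Delta d/x=\Delta^{1-2\gamma}d^{1-\gamma}\le d^{1-\gamma}$.

We conclude that $\Phi\lesssim\sqrt{KT}+Kd^{1-\gamma}$. The hypothesis on $K$ gives $d\le Kd^{1-\gamma}$, so Theorem 2 yields the upper bound.

### Deriving the lower bound

The classical bound supplies $\min\{T,\sqrt{KT}\}$. For the other term, let
$$n=\min\big\{T,\lfloor cKd^{1-\gamma}/\Lambda^{2/\gamma}\rfloor\big\}$$
with a small constant $c>0$. If $n=0$, then $Kd^{1-\gamma}\lesssim\Lambda^{2/\gamma}$ and the classical bound suffices.

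Otherwise, we apply the proposition with $d_0=1$ and $\Delta=V=1$. By (19), $b_{st}\lesssim1/\bar s$, and $b_{st}$ vanishes unless $t\le s<t+d$. So (3) holds with $L\lesssim\Lambda$ and with $\rho_t$ a constant multiple of $1/\min\{t,d\}$.

Put $D=n^\gamma+nd^{\gamma-1}$. The number of arms that are not light is at most $1+\sum_{t\le n}\rho_t\lesssim D$.

To bound $\sum_i\lambda_i$, write $\Gamma_{si}=f_i(s)/q_s$, where $f_i(s)=\sum_tB(s-t)\mathbb 1\{a_t=i\}$. Each pull belongs to one arm, so (21) gives
$$\sum_i\big(\nabla^rf_i(s)\big)^2\le\Big(\sum_{k<s}|\nabla^rB(k)|\Big)^2\lesssim q_s^2/\bar s^{\,2r}.\tag{22}$$

Cut each dyadic range of rows $[2^l,2^{l+1})\cap[1,n]$ into blocks of length $\lceil\min\{2^l,d\}^{1-\gamma}\rceil$, with the last block possibly shorter. There are $O(D)$ blocks in total. On each block, $q_s$ and $\bar s$ vary by bounded factors.

On a block of length $\ell$, subtract from $f_i$ a polynomial of degree less than $r$ that interpolates its first $\min\{r,\ell\}$ values. The remainder is obtained from the later values of $\nabla^rf_i$ by $r$ partial summations, each of operator norm at most $\ell$.

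Dividing by $q_s$ gives a decomposition $\Gamma=\Gamma_0+\Gamma_1$ into the polynomial parts and the remainders. By the count of blocks and by (22),
$$\operatorname{rank}\Gamma_0\lesssim D,\qquad\|\Gamma_1\|_F^2\lesssim\sum_{s\le n}\bar s^{\,2r(1-\gamma)-2r}=\sum_{s\le n}\bar s^{\,\gamma-1}\lesssim D .$$
Let $\Pi$ be the orthogonal projection onto the kernel of $\Gamma_0$. Taking $v=\Pi e_i$ in the definition of $\lambda_i$ gives
$$\sum_i\lambda_i\le\operatorname{rank}\Gamma_0+\|\Gamma_1\|_F^2\lesssim D .$$

Finally, $K\ge d^\gamma$ implies $(Kd^{1-\gamma})^\gamma\le K$, so $D\le(c^\gamma+c)K/\Lambda^2$. Since $\varepsilon\gtrsim1/\Lambda$, both hypotheses of the proposition hold when $c$ is small. It follows that
$$\mathcal R_T\gtrsim n/\Lambda^3\gtrsim\min\{T,Kd^{1-\gamma}\}/\Lambda^{4r+5}$$
on some delayed Bernoulli instance. ∎
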